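# How Slowly Can Per-Record Differential Privacy Scale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly a record's privacy loss can grow with its influence $\Delta$ when a statistic must be released without bias. Known mechanisms for per-record differential privacy reach logarithmic growth.

We show that logarithmic growth is necessary whenever the output has a finite moment of some order $p>1$. We find the optimal coefficient of $\ln\Delta$ for every such $p$, every dimension, and every power-law bound on the error, under both pure and concentrated privacy. For a scalar release with finite variance, the coefficient falls from 3 to 2 as the permitted standard deviation goes from bounded to linear in the statistic. Past that point, pure privacy stays at 2, while concentrated privacy follows an explicit curve down to 1. For sums, the same coefficients suffice for error bounds that depend only on the largest record.

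If only a finite mean is required, concentrated privacy loss need not grow at all. Every statistic, however unbounded, has an exactly unbiased $\rho$-zCDP release for every $\rho>0$. For sums, we find the optimal mean absolute error in terms of the largest record, and show that unbiasedness does not change its order.

## 1. Introduction

Statistical agencies publish totals of payroll, employment and revenue in which one establishment may outweigh thousands of others. Users add these totals together, so agencies want them to be unbiased. The usual route to differential privacy clips large records, which biases the totals.

Per-record differential privacy (Seeman et al., 2024) lets the privacy loss depend on the record through a public *policy function*. Finley et al. (2024) gave unbiased mechanisms whose policy functions grow slowly in a record's influence $\Delta$. Their transformation mechanisms reach the rate $\ln^2\Delta$, with a variance that grows with the query. Their additive mechanisms reach $c\ln\Delta$, with a constant variance that is finite when $c>3$. Calmon et al. (2025) later built unbiased transformation mechanisms with Laplace noise, which satisfy a pure per-record guarantee.

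These constructions invite a question that, to our knowledge, has not been asked: what is the slowest policy function that an unbiased release can have?

The coefficient of the logarithm matters here. Under pure privacy, a loss of $c\ln\Delta$ lets an attacker's odds move by the factor $\Delta^c$. Moreover, we will see that there is a value of $c$ below which no finite variance is large enough.

Section 2 collects definitions, and Section 3 states the main theorem. Section 4 proves its lower bounds, and Sections 5 and 6 give matching mechanisms. Section 7 studies Gaussian transformation mechanisms and obtains a bounded policy function. Section 8 treats sums of many records, and Section 9 concludes.

Our contributions are the following.

- We find the optimal coefficient of $\ln\Delta$ over all unbiased mechanisms, for every moment order $p>1$, dimension and error exponent (Theorem 3.3).
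- We introduce two classes of mechanisms that approach this coefficient for arbitrary vector-valued queries. We also find the best coefficient within the existing class of Gaussian transformation mechanisms (Theorem 7.1).
- We show that any scalar zCDP mechanism can be made exactly unbiased, at an arbitrarily small privacy cost and essentially a factor of 2 in mean absolute error (Corollary 7.3). We find the sharp threshold for how heavy the tails of an unbiased zCDP sum must be (Theorem 7.5).
- For sums, we obtain optimal guarantees whose error bounds do not grow with the number of records (Theorems 8.3 and 8.4).

## 2. Preliminaries

### 2.1. Data Model

A database $D$ is a finite multiset of records. We write $D\ominus D'=\{r\}$ if one of $D,D'$ is the other with the record $r$ added. A query $q$ maps databases to $\mathbb R^d$, which carries the Euclidean norm $|\cdot|$. Its *per-record sensitivity* is
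$$\Delta(r)=\sup_{D\ominus D'=\{r\}}|q(D)-q(D')|.$$

The *sum query* has records in $[0,\infty)^d$ and $q(D)=\sum_{r\in D}r$, so that $\Delta(r)=|r|$.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $x_+=\max(x,0)$ and $\ln_+x=\ln\max(x,1)$. The letter $C$ denotes a finite constant that may change between occurrences. It may depend on the mechanism and on fixed parameters, but never on a database or record.

### 2.2. Per-Record Differential Privacy

For distributions $A\ll B$ with $L=dA/dB$, the Rényi divergences are
$$\mathrm d_\alpha(A\|B)=\frac{1}{\alpha-1}\ln\mathbb E_BL^\alpha\quad(\alpha>1),\qquad \mathrm d_\infty(A\|B)=\ln\operatorname{ess\,sup}L.$$
They are infinite if $A\not\ll B$.

**Definition 2.1** (Seeman et al., 2024; Finley et al., 2024). A mechanism $M$ satisfies *$P$-PRzCDP* if
$$\mathrm d_\alpha(M(D)\|M(D'))\le\alpha P(r)$$
whenever $D\ominus D'=\{r\}$ and $\alpha>1$. It satisfies *$P$-PRDP* if $\mathrm d_\infty(M(D)\|M(D'))\le P(r)$ for all such pairs.

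Since $\mathrm d_\alpha\le \mathrm d_\infty$, $P$-PRDP implies $P$-PRzCDP. PRzCDP with the constant policy function $\rho$ is ordinary $\rho$-zCDP. We use the following standard facts (Bun and Steinke, 2016).

- Rényi divergences add over independent components and do not increase under post-processing.
- The divergence of order $\alpha$ between $N(u,\sigma^2I)$ and $N(v,\sigma^2I)$ is $\alpha|u-v|^2/(2\sigma^2)$.
- Under $\rho$-zCDP, databases that differ by $n$ records give divergence at most $\alpha n^2\rho$.

Our lower bounds rest on a familiar use of Hölder's inequality; see, for example, Mironov (2017).

**Lemma 2.2** (Change of Measure). Let $\rho>0$, and suppose $\mathrm d_\alpha(A\|B)\le\alpha\rho$ for all $\alpha>1$. Then, for every $Y\ge0$ and $\alpha>1$,
$$\mathbb E_AY\le e^{(\alpha-1)\rho}\left(\mathbb E_BY^{\alpha/(\alpha-1)}\right)^{1-1/\alpha}.\tag{1}$$
In particular, $A(E)\ge1/2$ implies $B(E)\ge e^{-(\sqrt\rho+1)^2}$.

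*Proof.* Apply Hölder's inequality to $\mathbb E_B[LY]$ and use $(\mathbb E_BL^\alpha)^{1/\alpha}\le e^{(\alpha-1)\rho}$. If $A(E)\ge1/2$, then (1) with $Y=\mathbf 1_E$ gives $-\ln B(E)\le\alpha\rho+\alpha/(\alpha-1)$. Take $\alpha=1+1/\sqrt\rho$. ∎

### 2.3. Gaussian Transformation Mechanisms

Let $q\ge0$ be scalar, and let $f$ be concave and strictly increasing on $[a,\infty)$. The transformation mechanism of Finley et al. (2024) outputs $g(f(q(D)+a)+\sigma N)$, where $N$ is standard normal and $g$ is an estimator. They show that it satisfies PRzCDP with
$$P(r)=\frac{(f(\Delta(r)+a)-f(a))^2}{2\sigma^2}.\tag{2}$$

## 3. The Slowest Scaling Mechanisms

Additive mechanisms have constant error, while transformation mechanisms have error that grows with the query. The following definition puts both on one scale.

**Definition 3.1** (Accuracy). A mechanism is *unbiased* if $\mathbb E|M(D)|<\infty$ and $\mathbb EM(D)=q(D)$ for all $D$. For $p\ge1$ and $0\le\gamma<\infty$, it is *$(p,\gamma)$-accurate* if it is unbiased and
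$$\|M(D)-q(D)\|_p\le C(1+|q(D)|)^\gamma\quad\text{for all }D.\tag{3}$$
It is *$(p,\infty)$-accurate* if it is unbiased and $\|M(D)\|_p<\infty$ for each $D$.

The requirement weakens as $\gamma$ increases. The $k$th root and log transformation mechanisms have $\gamma=1-1/k$ and $\gamma=1$, respectively.

**Definition 3.2** (Slope). A policy function has *slope* $c\ge0$ if $P(r)\le c\ln(1+\Delta(r))+C$ for all $r$.

**Theorem 3.3** (Optimal Slopes). Fix $d\ge1$, $p>1$ and $\gamma\in[0,\infty]$. Define
$$c_{\rm pure}=p+d(1-\gamma)_+,\qquad
c_{\rm conc}=\begin{cases}
p+d(1-\gamma),&0\le\gamma\le1,\\[3pt]
\dfrac{p}{p-1}\left(\sqrt{p\gamma-1}-\sqrt{\gamma-1}\right)^2,&1\le\gamma\le1+\frac1p,\\[8pt]
p-1,&\gamma\ge1+\frac1p.
\end{cases}$$

1. Every query has a $(p,\gamma)$-accurate PRDP mechanism of each slope $c>c_{\rm pure}$, and a $(p,\gamma)$-accurate PRzCDP mechanism of each slope $c>c_{\rm conc}$.
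2. The sum query has no $(p,\gamma)$-accurate PRDP mechanism of slope $c<c_{\rm pure}$, and no $(p,\gamma)$-accurate PRzCDP mechanism of slope $c<c_{\rm conc}$.

Both thresholds are continuous in $\gamma$. The mechanisms in part 1 see only $q(D)$, while part 2 allows arbitrary access to the database. Part 2 is Theorem 4.1, and part 1 follows from Corollaries 5.3 and 6.2.

| $\gamma$ | Earlier mechanisms | Best Gaussian transformation | Optimal PRDP | Optimal PRzCDP |
|---|---|---|---|---|
| $0$ | 3 | no finite slope | 3 | 3 |
| $1/2$ | 3 | no finite slope | $5/2$ | $5/2$ |
| $1$ | 2 | no finite slope | 2 | 2 |
| $5/4$ | 2 | 5 | 2 | $7/2-\sqrt6\approx1.05$ |
| $3/2$ | 2 | 3 | 2 | 1 |
| $\infty$ | 2 | 1 | 2 | 1 |

**Table 1.** Infimal slopes for a scalar sum released with finite variance. In the second column, 3 comes from the exponential polylogarithmic mechanism of Finley et al. (2024). The value 2 comes from the log-Laplace mechanism of Haney et al. (2017), once it is rescaled to remove its bias and read as a PRDP mechanism. The third column refers to the policy function (2); see Theorem 7.1.

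An error bound with $\gamma>1$ can exceed the query itself. Section 8 makes this range meaningful for sums by replacing $|q(D)|$ in (3) with the size of the largest record.

## 4. Lower Bounds

The bounds come from comparing a one-record database with the empty database. Outputs that are likely under a large record must also be possible without it, and they contribute to the moments of $M(\emptyset)$.

The first bound below is a packing argument in the manner of Hardt and Talwar (2010). The bound $c\ge p-1$ is a two-point inequality of the type due to Barankin (1949) and Chapman and Robbins (1951). The curved part of $c_{\rm conc}$ comes from a moment of order less than one.

**Theorem 4.1** (Lower Bounds on the Slope). Let $p>1$, and let $M$ be $(p,\gamma)$-accurate for the sum query. If $M$ satisfies PRzCDP with slope $c$, then $c\ge c_{\rm conc}$. If it satisfies PRDP with slope $c$, then $c\ge c_{\rm pure}$.

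*Proof.* Let $A_r$ and $B$ be the laws of $M(\{r\})$ and $M(\emptyset)$, and let $Y$ be the norm of the output. Then $\mathbb E_BY^p<\infty$ and $\mathbb E_{A_r}Y\ge|r|$. Throughout, $x\to\infty$.

*First case: $\gamma<1$.* It suffices to treat PRzCDP. By Markov's inequality, there is a radius $\delta=Cx^\gamma$ such that, for each $r\in[x,2x]^d$, the ball of radius $\delta$ about $r$ has $A_r$-probability at least $1/2$. For these records $P(r)\le c\ln x+C$. By Lemma 2.2, each ball has $B$-probability at least $x^{-c-o(1)}$, uniformly in $r$.

A grid of spacing $3\delta$ gives at least $(x/3\delta)^d$ disjoint such balls. Since $\delta=o(x)$, they eventually lie in $\{Y\ge x/2\}$. Hence
$$\mathbb E_BY^p\ge x^{p+d(1-\gamma)-c-o(1)},$$
which forces $c\ge p+d(1-\gamma)$.

*Second case: $\gamma\ge1$, PRDP.* For $|r|=x$,
$$x^p\le\mathbb E_{A_r}Y^p\le e^{P(r)}\mathbb E_BY^p\le Cx^c.$$
Thus $c\ge p$.

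*Third case: $\gamma\ge1$, PRzCDP.* Let $|r|=x$ and $0<u\le1$. Applying (1) to $Y^u$ with $\alpha=p/(p-u)$ gives
$$\mathbb E_{A_r}Y^u\le Cx^{cu/(p-u)}.\tag{4}$$
With $u=1$, this yields $c\ge p-1$ for every $\gamma$, including $\gamma=\infty$.

Now let $1<\gamma\le1+1/p$. Accuracy gives $\mathbb E_{A_r}Y^p\le Cx^{p\gamma}$, and Hölder's inequality gives
$$x\le\mathbb E_{A_r}Y\le(\mathbb E_{A_r}Y^u)^{\frac{p-1}{p-u}}(\mathbb E_{A_r}Y^p)^{\frac{1-u}{p-u}}.$$
Inserting (4) and comparing exponents of $x$, we obtain
$$1\le\frac{cu(p-1)}{(p-u)^2}+\frac{p\gamma(1-u)}{p-u}.$$
This rearranges to
$$(p-1)c\ge p(p\gamma-1)+p(\gamma-1)-u(p\gamma-1)-\frac{p^2(\gamma-1)}u.$$
Take $u=p\sqrt{(\gamma-1)/(p\gamma-1)}$, which is at most 1 because $\gamma\le1+1/p$. The right-hand side becomes $p(\sqrt{p\gamma-1}-\sqrt{\gamma-1})^2$.

Finally, a $(p,1)$-accurate mechanism is $(p,\gamma)$-accurate for all $\gamma>1$. Letting $\gamma\downarrow1$ gives $c\ge p$. ∎

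The proof uses unbiasedness only through $\mathbb E_{A_r}Y\ge|r|$. The same bounds therefore hold if the mean is only required to retain a fixed positive fraction of a large record.

## 5. Fat-Tailed Transformation Mechanisms

For $\gamma<1$, we combine the two ideas of Finley et al. (2024) by adding fat-tailed noise to a transformed query. The difficulty is unbiasedness. That paper and Calmon et al. (2025) fix the transformation and solve a deconvolution problem for the estimator. We instead fix the estimator and solve for the transformation, which works for any real exponent and in any dimension.

Let $k=1/(1-\gamma)\ge1$ and $\nu>pk$. Let $Z\in\mathbb R^d$ have density proportional to $(1+|z|)^{-d-\nu}$, so that $\mathbb E|Z|^{pk}<\infty$. Define
$$g(v)=|v|^{k-1}v,\qquad h(v)=\mathbb E\,g(v+Z).$$

> **Algorithm 1: Fat-tailed transformation mechanism**
> 1. $v\leftarrow h^{-1}(q(D))$
> 2. Draw $Z$
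> 3. **output** $g(v+Z)$

We first check that $h^{-1}$ exists and scales like a $k$th root.

**Lemma 5.1.** The map $h$ is a bijection of $\mathbb R^d$ with $h(0)=0$, and $|u-v|\le2|h(u)-h(v)|^{1/k}$ for all $u,v$.

*Proof.* Symmetry gives $h(0)=0$. We have the standard identity
$$\langle g(u)-g(v),u-v\rangle=\tfrac12(|u|^{k-1}+|v|^{k-1})|u-v|^2+\tfrac12(|u|^{k-1}-|v|^{k-1})(|u|^2-|v|^2).$$
The last term is nonnegative and $\max(|u|,|v|)\ge|u-v|/2$, so the expression is at least $2^{-k}|u-v|^{k+1}$. Shifting both arguments by $Z$ and averaging gives
$$\langle h(u)-h(v),u-v\rangle\ge2^{-k}|u-v|^{k+1}.\tag{5}$$
The Cauchy–Schwarz inequality now gives the stated bound, and hence injectivity.

By dominated convergence, $h$ is continuous and is the gradient of
$$H(v)=\frac{\mathbb E\left[|v+Z|^{k+1}-|Z|^{k+1}\right]}{k+1}.$$
By (5), $H(v)=\int_0^1\langle h(tv),v\rangle\,dt\ge2^{-k}|v|^{k+1}/(k+1)$. For every $y$, the function $H(v)-\langle y,v\rangle$ therefore attains a minimum, at which $h(v)=y$. ∎

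**Theorem 5.2** (Guarantees for Fat-Tailed Transformations). Algorithm 1 is $(p,\gamma)$-accurate and satisfies PRDP with
$$P(r)=(d+\nu)\ln\left(1+2\Delta(r)^{1/k}\right).$$

*Proof.* Shifting the density of $Z$ by $s$ changes it by a factor of at most $(1+|s|)^{d+\nu}$, since $1+|z+s|\le(1+|z|)(1+|s|)$. By Lemma 5.1, the record $r$ moves $v$ by at most $2\Delta(r)^{1/k}$. This proves privacy.

The mean of the output is $h(v)=q(D)$. The derivative of $g$ at $v$ has operator norm $k|v|^{k-1}$, so
$$|g(v+Z)-g(v)|\le k(1+|v|)^{k-1}(1+|Z|)^k.$$
Centering a random vector at most doubles its $L^p$ norm. Since $|v|\le2|q(D)|^{1/k}$, we conclude that
$$\|M(D)-q(D)\|_p\le C(1+|v|)^{k-1}\le C(1+|q(D)|)^\gamma.\qquad∎$$

**Corollary 5.3.** Part 1 of Theorem 3.3 holds for PRDP for all $\gamma$, and for PRzCDP for $\gamma\le1$.

*Proof.* For $\gamma<1$, the slope $(d+\nu)/k$ decreases to $p+d(1-\gamma)$ as $\nu\downarrow pk$. For $\gamma\ge1$, run the algorithm with an exponent $\gamma'<1$ close to 1. ∎

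**Example 5.4.** Suppose that employment and two payroll totals are released with bounded variance. Composing three scalar additive mechanisms gives a slope above 9, whereas the optimal slope for the joint release is 5. If the standard deviation may grow like $\sqrt{|q(D)|}$, the optimal slope is $7/2$.

## 6. Broken Power Law Mechanisms

To go below slope $p$, we use the fact that PRzCDP tolerates a large likelihood ratio on an event that is rare under both databases. We let such an event carry the mean. The mechanism draws from a power law whose mean would be infinite, and steepens its tail beyond a breakpoint that encodes the size of the query.

Fix $0<\lambda<1<p<\nu$. For $w\ge1$, put $T=w^{1/(1-\lambda)}$. Let $Q_w$ have density
$$\frac\lambda2\,y^{-1-\lambda}\min\left\{1,(T/y)^{\nu-\lambda}\right\}\quad\text{on }[1,\infty),$$
with its remaining mass at 0. For $Y\sim Q_w$ and $y\ge1$,
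$$Q_w(Y\ge y)\le\tfrac12y^{-\lambda},\tag{6}$$
so the atom has mass at least $1/2$. For $\lambda<s<\nu$, direct integration gives
$$\mathbb EY^s=\frac\lambda2\left(\frac{T^{s-\lambda}-1}{s-\lambda}+\frac{T^{s-\lambda}}{\nu-s}\right).\tag{7}$$
In particular, $\mathbb EY=\kappa_1w-\kappa_0$, where $\kappa_0=\frac{\lambda}{2(1-\lambda)}$ and $\kappa_1=\kappa_0+\frac{\lambda}{2(\nu-1)}$.

> **Algorithm 2: Broken power law mechanism**
> 1. $w\leftarrow1+|q(D)|$
> 2. Independently draw $Y\sim Q_w$ and $X\sim N(q(D)/w,\,I_d)$
> 3. **output** $(Y+\kappa_0)X/\kappa_1$

**Theorem 6.1** (Guarantees for Broken Power Laws). Algorithm 2 is $(p,\gamma)$-accurate with $\gamma=\frac{p-\lambda}{p(1-\lambda)}$. For every $\eta\in(0,\lambda)$, it satisfies PRzCDP with
$$P(r)=\frac{K}{1-\lambda}\ln(1+\Delta(r))+\frac\nu\eta+2,\qquad K=\left(\sqrt{\nu-\eta}-\sqrt{\lambda-\eta}\right)^2.$$

*Proof.* By independence, the output has mean $w\cdot q(D)/w=q(D)$. Equation (7) gives $\|Y\|_p\le Cw^\gamma$, and $\|X\|_p\le C$. Since $\gamma>1$, (3) follows.

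The mean of $X$ lies in the unit ball, so $X$ contributes at most 2 to the policy function. It remains to analyze $Y$.

Let $w\le w'$ come from databases that differ in $r$, and let $T\le T'$ be their breakpoints. Since $w'/w\le1+\Delta(r)$,
$$\ell:=\ln(T'/T)\le\frac{\ln(1+\Delta(r))}{1-\lambda}.$$
Put $V=\min\{\ln_+(Y/T),\ell\}$. The ratio $L=dQ_{w'}/dQ_w$ equals $e^{(\nu-\lambda)V}$ on $[1,\infty)$ and lies in $[1/2,1]$ at the atom. Thus $L\ge1/2$ everywhere, and
$$\mathrm d_\alpha(Q_w\|Q_{w'})\le\ln2<\nu/\eta.$$

For the other direction, write $t=\alpha-1$. By (6), $Q_{w'}(V>v)\le e^{-\lambda v}$ for $v\ge0$. Therefore
$$e^{t\,\mathrm d_\alpha(Q_{w'}\|Q_w)}=\mathbb E_{Q_{w'}}L^t\le\mathbb E_{Q_{w'}}e^{t(\nu-\lambda)V}\le1+t\nu\int_0^\ell e^{(t(\nu-\lambda)-\lambda)v}\,dv.$$
Expanding the square verifies that
$$t(t+1)K-t(\nu-\lambda)+(\lambda-\eta)=\left(t\sqrt K-\sqrt{\lambda-\eta}\right)^2\ge0.$$
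The integrand is therefore at most $e^{t\alpha K\ell}e^{-\eta v}$, and the whole expression is at most $(1+t\nu/\eta)e^{t\alpha K\ell}$. Taking logarithms gives
$$\mathrm d_\alpha(Q_{w'}\|Q_w)\le\alpha K\ell+\nu/\eta.\qquad∎$$

**Corollary 6.2.** Part 1 of Theorem 3.3 holds for PRzCDP for $\gamma>1$.

*Proof.* For $1<\gamma\le1+1/p$, take $\lambda=p(\gamma-1)/(p\gamma-1)$. Then $1-\lambda=(p-1)/(p\gamma-1)$, and the accuracy exponent in Theorem 6.1 is $\gamma$. As $\nu\downarrow p$ and $\eta\downarrow0$, the slope tends to
$$\frac{(\sqrt p-\sqrt\lambda)^2}{1-\lambda}=\frac p{p-1}\left(\sqrt{p\gamma-1}-\sqrt{\gamma-1}\right)^2.$$
At $\gamma=1+1/p$ this equals $p-1$, and the same mechanisms serve for all larger $\gamma$. ∎

This completes the proof of Theorem 3.3.

## 7. Gaussian Transformation Mechanisms

Gaussian transformation mechanisms are attractive because they need only a Gaussian sampler. This section gives two transformations that scale more slowly than the logarithm. Throughout it, $d=1$.

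### 7.1. Root-Log Transformation Mechanism $f(x)=\sqrt{2c\ln x}$

**Theorem 7.1** (Optimal Slope for Gaussian Transformations). Let $p>1$, $1<\gamma<\infty$ and $c=(p-1)\gamma/(\gamma-1)$. Take $a=\sigma=1$,
$$f(x)=\sqrt{2c\ln x},\qquad g(y)=\sqrt{\frac c{c+1}}\;e^{y^2/(2c+2)}-1.$$
The resulting mechanism is $(p,\gamma)$-accurate and has $P(r)=c\ln(1+\Delta(r))$. No $(p,\gamma)$-accurate Gaussian transformation mechanism for the sum query has a policy function (2) of smaller slope.

*Proof.* The function $f$ is concave and strictly increasing on $[1,\infty)$, so (2) gives the policy function. For $\kappa<1/2$,
$$\mathbb Ee^{\kappa(v+N)^2}=(1-2\kappa)^{-1/2}e^{\kappa v^2/(1-2\kappa)}.$$
Here $v^2=2c\ln(1+q)$. Taking $\kappa=1/(2c+2)$ shows unbiasedness. Taking $\kappa=p/(2c+2)$, which is allowed because $c>p-1$, gives
$$\|M+1\|_p=C(1+q)^{c/(c+1-p)}=C(1+q)^\gamma.$$

For the converse, consider any such mechanism with finite slope $c'$. Put $u(x)=\sqrt{P(x)}$ and $\xi=\liminf_{x\to\infty}u(x)/\sqrt{\ln x}$, so that $\xi^2\le c'$. The outputs on $\{x'\}$ and $\{x\}$ have divergence at most $\alpha(u(x')-u(x))^2$. With $x'=x^{\gamma^2}$ and $\alpha=p/(p-1)$, inequality (1) gives
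$$x^{\gamma^2}\le Cx^\gamma\exp\left(\frac{(u(x^{\gamma^2})-u(x))^2}{p-1}\right).$$
Since $u$ is increasing, for large $x$ we have
$$u(x^{\gamma^2})\ge u(x)+\sqrt{(p-1)\gamma(\gamma-1)\ln x-C}.$$
Divide by $\sqrt{\ln x}$ and take lower limits. This gives $\gamma\xi\ge\xi+\sqrt{(p-1)\gamma(\gamma-1)}$, and hence $c'\ge\xi^2\ge c$. ∎

Letting $\gamma\downarrow1$ shows that (2) cannot be logarithmic for a $(p,1)$-accurate mechanism in this class.

### 7.2. Reciprocal Transformation Mechanism $f(x)=-1/x$

The threshold $p-1$ vanishes as $p\downarrow1$, which suggests trying a bounded transformation. The estimator we need is classical. Let
$$R(t)=\frac{1-\Phi(t)}{\phi(t)}=\int_0^\infty e^{-ts-s^2/2}\,ds$$
be the Mills ratio, where $\Phi$ and $\phi$ are the standard normal CDF and density. It is unbiased for the reciprocal of a positive normal mean (Voinov and Nikulin, 1993; Andrews and Armstrong, 2017, Lemma 2.1). Indeed, by Tonelli's theorem,
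$$\mathbb ER(\theta+N)=\int_0^\infty e^{-\theta s}\,ds=\frac1\theta\qquad(\theta>0).\tag{8}$$

**Theorem 7.2** (Unbiased Release with a Bounded Policy Function). Let $q\ge0$ be any query, let $a,\rho>0$, and set $\sigma=1/(a\sqrt{2\rho})$. Take $f(x)=-1/x$ and $g(y)=R(-y/\sigma)/\sigma-a$. The resulting mechanism is unbiased, its output exceeds $-a$, and it satisfies PRzCDP with
$$P(r)=\rho\left(1-\frac{a}{a+\Delta(r)}\right)^2.$$
Moreover, $\mathrm d_\alpha(M(D)\|M(D'))\le\alpha\rho$ for *all* pairs of databases and all $\alpha>1$.

*Proof.* The argument of $R$ is normal with variance 1 and mean $1/(\sigma(q+a))$. By (8), the output has mean $q$. It exceeds $-a$ because $R>0$. The policy function is (2). The last claim holds because $f(q+a)$ always lies in $[-1/a,0)$. ∎

Since this theorem assumes nothing about sensitivity, we can apply it to the bias of another mechanism. Kamath et al. (2023) similarly add an unbiased correction to a clipped mean. Their correction occasionally reveals a record, and so satisfies only approximate differential privacy.

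**Corollary 7.3** (Debiasing). Let $q$ be any real-valued query, and let $M_0$ satisfy $P$-PRzCDP and have a finite mean on every database. For all $\rho,\eta>0$, there is an unbiased $(P+\rho)$-PRzCDP mechanism $M$ with
$$\mathbb E|M(D)-q(D)|\le2\,\mathbb E|M_0(D)-q(D)|+\eta\quad\text{for all }D.$$

*Proof.* Let $b(D)=q(D)-\mathbb EM_0(D)$. Apply Theorem 7.2 independently to $b_+$ and $(-b)_+$, each with budget $\rho/2$ and offset $a=\eta/4$. Call the outputs $W_1$ and $W_2$, and release $M=M_0+W_1-W_2$.

Unbiasedness is immediate, and privacy follows by composition. Since $|W_i|\le W_i+2a$, we have $\mathbb E|W_1|+\mathbb E|W_2|\le|b|+\eta$. Finally, $|b|\le\mathbb E|M_0-q|$. ∎

Take $M_0=0$ and let $q$ be the sample mean. By Fubini's theorem, we obtain a $\rho$-zCDP estimator that is unbiased for the mean of *every* distribution on $\mathbb R$ that has one. In contrast, Kamath et al. (2023, Theorem 1.5) prove that no pure DP estimator of a Gaussian mean is unbiased with finite mean absolute error. They also give an extension to concentrated DP. Corollary 7.3 shows that any such extension needs a hypothesis beyond finite mean absolute error.

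**Example 7.4.** Finley et al. (2024) consider six establishments with 5, 5, 10, 20, 30 and 10,000 employees. In their examples, the largest incurs a privacy loss of $10^6$ under unit splitting and 10.6 under the log transformation. Under Theorem 7.2 with $a=10$ and $\rho=1$, the six losses range from $1/9$ to just under 1. The output has mean exactly 10,070, but its median is below $R(0)/\sigma-a\approx7.7$.

In this example the mean is carried by very rare outputs. The next theorem shows that heavy tails are unavoidable, and that the reciprocal transformation meets the exact threshold.

**Theorem 7.5** (Sharp Tail Threshold). Let $\rho>0$, $\beta\ge0$ and $\psi_\beta(y)=y\,e^{\beta\sqrt{\ln_+y}}$. The sum query has an unbiased $\rho$-zCDP mechanism with $\mathbb E\psi_\beta(|M(\emptyset)|)<\infty$ if and only if $\beta<2\sqrt\rho$.

*Proof.* In Theorem 7.2, $M(\emptyset)=R(t)/\sigma-a$ with $t\sim N(\sqrt{2\rho},1)$. This is bounded on $\{t\ge0\}$. At $t=-s<0$ we have $R(t)\le1/\phi(s)$, so
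$$\psi_\beta(|M(\emptyset)|)\le Ce^{s^2/2+\beta s/\sqrt2}.$$
The density of $t$ there is at most $e^{-s^2/2-s\sqrt{2\rho}}$. The expectation is thus finite when $\beta<2\sqrt\rho$.

Conversely, suppose the expectation is finite for some $\rho$-zCDP mechanism with $\beta=2\sqrt\rho$. Define $A_r$, $B$ and $Y$ as in Section 4. For $n\ge1$, let
$$E_n=\{e^n<Y\le e^{n+1}\},\qquad s_n=n^{-2}+e^{n+\beta\sqrt n}B(E_n),\qquad z_n=s_ne^{-n-\beta\sqrt n}.$$
Then $\sum_n s_n<\infty$, $B(E_n)\le z_n$, and $-\ln z_n\le n+\beta\sqrt n+2\ln n$. For $n>\rho$, inequality (1) with $\alpha=\sqrt{n/\rho}$ gives
$$A_r(E_n)\le z_n\exp\left(\sqrt{\rho n}+\sqrt{\rho/n}\,\bigl(n+\beta\sqrt n+2\ln n\bigr)\right)\le Cs_ne^{-n},$$
with $C$ independent of $n$ and $r$. Hence $\mathbb E_{A_r}Y\le C+C\sum_n s_n$ for every $r$, so the mechanism cannot be unbiased. Larger $\beta$ only strengthens the hypothesis. ∎

## 8. Sums of Many Records

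We return to the sum query in dimension $d$. Let $m(D)=\max_{r\in D}|r|$, with $m(\emptyset)=0$. We now bound the error in terms of $m(D)\le|q(D)|$. The relative error then tends to zero as records of a given size accumulate.

We group records into dyadic bands, a device used for private summation by, among others, Dong et al. (2024). Band 0 holds the records with $|r|\le1$, and band $j\ge1$ holds those with $2^{j-1}<|r|\le2^j$. A record in band $j$ satisfies $2^j\le2(1+|r|)$. Let $S_j$ and $n_j$ be the sum and count of band $j$.

All random draws below are independent, and constants do not depend on $j$. In each construction, the errors of the bands have summable $L^p$ norms. The series therefore converge almost surely and in $L^p$, and expectations can be taken termwise.

The first construction combines unbiased rounding with a lattice form of the staircase noise of Geng and Viswanath (2016).

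**Lemma 8.1** (Rounded Bands). Let $p\ge1$, $0<\gamma\le1$ and $c>p+d(1-\gamma)$. There is an unbiased PRDP mechanism of slope $c$ with $\|M(D)-q(D)\|_p\le C(1+m(D))^\gamma$.

*Proof.* Set
$$K_j=\lceil2^{j(1-\gamma)}\rceil,\qquad\delta_j=2^j/K_j,\qquad\epsilon_j=1+cj\ln2.$$
Let $U_j$ be uniform on $[0,1)^d$. Let $Z_j\in\mathbb Z^d$ have mass proportional to $\exp(-\epsilon_j\lceil|z|_\infty/K_j\rceil)$. With floors taken coordinatewise, release
$$M(D)=\sum_{j\ge0}\delta_j\bigl(\lfloor S_j/\delta_j+U_j\rfloor+Z_j\bigr).$$

A record $r$ in band $j$ affects only term $j$. For fixed $U_j$, it moves each coordinate of the floor by at most $K_j$. Its privacy loss is therefore at most $\epsilon_j\le c\ln(1+|r|)+C$.

The rounding error of band $j$ has mean zero and norm at most $\sqrt d\,2^{j\gamma}$, and it vanishes when the band is empty. These errors total at most $C(1+m(D))^\gamma$.

The noise $Z_j$ is symmetric, and its unnormalized masses sum to at least 1. At most $(3iK_j)^d$ lattice points have $\lceil|z|_\infty/K_j\rceil=i\ge1$. Since $\epsilon_j\ge1$,
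$$\mathbb E|\delta_jZ_j|^p\le\sum_{i\ge1}(3iK_j)^d(\sqrt d\,i2^j)^pe^{-i\epsilon_j}\le C\,2^{j(p+d(1-\gamma)-c)}.$$
These bounds decay geometrically in $j$, so Minkowski's inequality completes the proof. ∎

The second construction drops bands whose noisy counts are small. It is biased, but its bias is a query that we can release in turn. Write $\Lambda(x)=(1+x)\sqrt{\ln(2+x)}$.

**Lemma 8.2** (Thresholded Bands). For $p\ge1$ and $\sigma>0$, there is a $\sigma^{-2}$-zCDP mechanism $M_0$ with
$$\|M_0(D)-q(D)\|_p\le C\sigma\Lambda(m(D)).$$
The query $b(D)=q(D)-\mathbb EM_0(D)$ has per-record sensitivity at most $C\sigma\Lambda(|r|)$. Here $C$ depends only on $p$ and $d$.

*Proof.* Let $t_j=2\sqrt{p(j+1)}$, $N_j\sim N(0,1)$ and $G_j\sim N(0,I_d)$. Release
$$M_0(D)=\sum_{j\ge0}J_j\,(S_j+\sigma2^jG_j),\qquad J_j=\mathbf 1\{n_j/\sigma+N_j>t_j\}.$$
A record changes one count by 1 and the corresponding sum by at most $2^j$. Each change costs at most $1/(2\sigma^2)$.

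The error of band $j$ is $X_j=J_j\sigma2^jG_j-(1-J_j)S_j$. With $u=n_j/\sigma$, the Gaussian tail bound gives
$$\|(1-J_j)S_j\|_p\le\sigma2^j\,u\,e^{-(u-t_j)_+^2/(2p)}\le\sigma2^j(t_j+\sqrt p).$$
Thus, on every database,
$$\|X_j\|_p\le C\sigma2^j\sqrt{j+1}.\tag{9}$$
If the band is empty, then $\Pr(J_j=1)\le e^{-2p(j+1)}$, so $\|X_j\|_p\le C\sigma2^je^{-2j}$. Summing this over the empty bands and (9) over the others proves the error bound.

Finally, $b=-\sum_j\mathbb EX_j$. A record $r$ in band $j$ changes only term $j$, which has norm at most $C\sigma\Lambda(|r|)$ on every database by (9). ∎

**Theorem 8.3** (Optimal Slopes with Largest-Record Error). For the sum query, Theorem 3.3 remains true when $|q(D)|$ is replaced by $m(D)$ on the right-hand side of (3).

*Proof.* The new requirement is stronger, so the lower bounds persist. It is unchanged for $\gamma\in\{0,\infty\}$. Lemma 8.1 covers $0<\gamma\le1$, and its case $\gamma=1$ covers PRDP for all larger $\gamma$.

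It remains to treat PRzCDP with $1<\gamma<\infty$ and $c>c_{\rm conc}(\gamma)$. By continuity, choose $\gamma'\in(1,\gamma)$ and $c'$ with $c_{\rm conc}(\gamma')<c'<c$. Take $M_0$ and $b$ from Lemma 8.2 with $\sigma=1$. By Theorem 3.3, the query $b$ has a $(p,\gamma')$-accurate mechanism $M_1$ of slope $c'$.

The independent sum $M_0+M_1$ is unbiased for $q$. Since $|b(D)|\le C\Lambda(m(D))$, its error is at most
$$\|M_0-\mathbb EM_0\|_p+\|M_1-b\|_p\le C\Lambda(m(D))^{\gamma'}\le C(1+m(D))^\gamma.$$
Its policy function is at most $c'\ln(1+C\Lambda(|r|))+C$, which has slope $c$. ∎

The same construction settles the case of a constant policy function.

**Theorem 8.4** (Optimal Absolute Error under zCDP). For every $\rho>0$, the sum query has an unbiased $\rho$-zCDP mechanism with
$$\mathbb E|M(D)-q(D)|\le C_d\,(1+m(D))\sqrt{\frac{\ln(2+m(D))}\rho}\quad\text{for all }D,$$
where $C_d$ depends only on $d$.

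Conversely, let $M$ be any $\rho$-zCDP mechanism with $\mathbb E|M(\emptyset)|<\infty$, biased or not. For all sufficiently large $x$, some database with $m(D)=x$ has
$$\mathbb E|M(D)-q(D)|\ge\frac x{16}\sqrt{\frac{\ln x}\rho}.$$

*Proof.* Take $M_0$ from Lemma 8.2 with $p=1$ and $\sigma^2=2/\rho$. To each coordinate, add the correction from Corollary 7.3 with budget $\rho/(2d)$ and $\eta=\sigma$. This proves the upper bound.

For the converse, let $D$ consist of $n=\lfloor\frac12\sqrt{(\ln x)/\rho}\rfloor$ copies of a record of norm $x$. For large $x$, we have $n\ge\frac14\sqrt{(\ln x)/\rho}\ge1$. Group privacy gives $\mathrm d_\alpha(M(D)\|M(\emptyset))\le\alpha(\ln x)/4$.

If $\Pr(|M(D)|>x/2)\ge1/2$, then Lemma 2.2 gives $\Pr(|M(\emptyset)|>x/2)\ge x^{-1/4-o(1)}$. For large $x$, this contradicts Markov's inequality. Hence, with probability at least $1/2$, the error on $D$ is at least $nx-x/2\ge nx/2$. The expected error is at least $nx/4$. ∎

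## 9. Conclusion

The slowest policy function for an unbiased release is governed by the moments that the release must have. With a moment of order $p>1$, logarithmic growth is necessary, and Theorem 3.3 gives its optimal coefficient. With only a mean, ordinary zCDP suffices, and for sums unbiasedness costs only a constant factor in mean absolute error. The price is a tail so heavy that no higher moment is finite on the empty database.

Our results concern growth rates. We have not optimized the constants in Definitions 3.1 and 3.2, which become large near the thresholds, and we make no claim about slopes exactly at a threshold. Future work could determine the lower-order terms of the optimal policy functions, tune these mechanisms on establishment data, and find the corresponding thresholds under hypothesis-testing definitions of privacy.
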